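# Hidden Link Randomness and the Privacy Limit of Exact Nash Equilibrium Seeking over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when exact Nash equilibrium seeking can be differentially private over an infinite horizon. The eavesdropper hears every broadcast and knows the law of the time-varying digraph, but does not see the realized links. The games are aggregative, strongly monotone and Lipschitz, adjacent games differ in one cost function, and each player observes its in-neighbors and its out-degree.

For an arbitrary graph process, let $\delta_*$ be the probability that the information density of these observations stays bounded across some cut. No exact algorithm is $(\epsilon,\delta)$-differentially private with $\delta<\delta_*$. If the players know the law, and the edges of a fixed strongly connected digraph recur within bounded time, then every $\delta>\delta_*$ is attained with $\epsilon=0$. Neither independence nor stationarity is assumed.

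For independent links that cross every cut infinitely often in both directions, a zero–one law holds. If the link variances have infinite sum across every cut, every pure budget $\epsilon>0$ is attainable. Otherwise no $\delta<1$ is attainable. The algorithm for independent links uses no injected noise and no pre-shared keys. When successive windows of $D$ rounds are strongly connected and carry variance at least $v\in(0,1]$ across every cut, it converges linearly. Its exponent does not depend on $\epsilon$ and has the best possible worst-case order in $v/D$.

**Index Terms.** Aggregative games, distributed Nash equilibrium seeking, differential privacy, time-varying digraphs, secret key agreement.

## I. Introduction

In an aggregative game, players can reach a Nash equilibrium (NE) by exchanging estimates of the aggregate with their neighbors [1]. These messages carry information about private cost functions. A central question is whether the players can converge to the exact NE while the entire infinite record of messages remains differentially private.

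The algorithm of [2] keeps a finite privacy budget and accepts a residual error. Weakening factors were introduced in [3], [4] to remove this error. Chen and Ma [5] combined them with push-sum and momentum for time-varying unbalanced digraphs, and Meng and Ma [6] combined them with random triggering and quantization. In [3]–[6], however, adjacent games must agree near the NE, so a change of cost that moves the NE is not protected. For average consensus with ordinary adjacency, exactness and differential privacy are incompatible [7]. For privacy supplied by channel noise, the sufficient conditions in [8] for unbiased convergence and for a bounded budget also conflict. Zero-sum masks preserve exactness [9], [10], but distributing them requires channels that the adversary cannot read.

The setting of [5] contains an unused resource. Its eavesdropper records the broadcast values, while push-sum [11] requires each player to know its out-degree. A player therefore knows its in-degree minus its out-degree, and these numbers sum to zero over the network. On a randomly varying unbalanced digraph they form a random zero-sum vector that nobody has transmitted.

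Extracting secrecy from correlated observations goes back to Maurer [12] and Ahlswede and Csiszár [13]. Csiszár and Narayan [14] treated many parties with independent and identically distributed (i.i.d.) samples, and Tyagi and Watanabe [15] gave a universal protocol for that case. For general sources, [16] gives a multiparty converse and [17] gives two-party achievability. The keys of [18] come from packets that the eavesdropper misses, whereas here it misses none. Exact NE seeking over an arbitrary graph process raises two further difficulties. All $N$ players must extract secrecy from correlation that may grow arbitrarily slowly. Moreover, later discussion must never expose earlier secrets, although later links may depend on the whole past.

The contributions of this paper are as follows.

First, the infimum of attainable $\delta$ is determined for every known graph law with a recurring strongly connected backbone (Theorem 3). It equals one number $\delta_*$ for every finite $\epsilon$, and the lower bound needs no backbone. The proof gives a multiparty key agreement theorem for sources with arbitrary time dependence, which to our knowledge is new.

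Second, for independent links with recurrent connectivity, exact convergence with pure differential privacy is possible if and only if every cut carries infinite variance (Theorem 4). The algorithm protects all cost functions at once. It needs only a schedule of windows with guaranteed variance and connectivity.

Third, for independent links with uniformly connected and uniformly uncertain windows, convergence is linear with an exponent of optimal order in the variance per round (Theorems 1 and 5). Remark 8 of [5] trades convergence rate for privacy. Here a small budget costs only a delay of order $\log(1/\epsilon)$ in the error bound.

## II. Preliminaries and Problem Description

### A. Graph Theory

The players form the set $\mathcal X=\{1,\dots,N\}$, $N\ge2$. A *cut* is a nonempty proper subset $S\subset\mathcal X$. For $i\ne j$ and $l\ge1$, let $a_{ij}(l)=1$ if $i$ hears $j$ in round $l$, and $a_{ij}(l)=0$ otherwise. The links are random, and their law does not depend on the game or on the players' behavior.

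In round $l$, player $i$ observes
$$X_i(l)=\Big(\{j:a_{ij}(l)=1\},\ \sum_{j\ne i}a_{ji}(l)\Big).$$
Write $X_i=(X_i(l))_{l\ge1}\in\Omega_i$, and let $P$ be the law of $X=(X_1,\dots,X_N)$ on $\Omega=\prod_i\Omega_i$. A set of players used as a subscript denotes the corresponding coordinates or marginal. The next two assumptions are used only where they are cited.

*Assumption 1 (backbone).* There are a fixed strongly connected digraph and an integer $D$ such that, almost surely, each of its edges is present at least once in any $D$ consecutive rounds.

For a set $I$ of rounds, let $V_S(I)$ be the sum of $\operatorname{Var}a_{ij}(l)$ over $l\in I$ and over links with exactly one endpoint in $S$. Put $V_S(l)=V_S(\{1,\dots,l\})$, including $l=\infty$.

*Assumption 2 (uncertain links).* All $a_{ij}(l)$ are independent. The rounds are divided into known consecutive finite windows, and for a known $v\in(0,1]$, every window $I$ and cut $S$ satisfy $V_S(I)\ge v$.

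For disjoint nonempty $S,T\subset\mathcal X$, define
$$A_{S,T}=\Big\{x\in\Omega:\ \sup_l\frac{P_{S\cup T}(x^l_{S\cup T})}{P_S(x_S^l)\,P_T(x_T^l)}<\infty\Big\},$$
where $x^l$ denotes the first $l$ rounds and $0/0=0$. The logarithm of this ratio is the information density. The martingale form of the Lebesgue decomposition [19, Theorem 4.3.5] states that the restriction of $P_{S\cup T}$ to $A_{S,T}$ is absolutely continuous ($\ll$) with respect to $P_S\times P_T$, and that its restriction to the complement is singular to $P_S\times P_T$.

*Definition 1.* The *splitting probability* of the network is
$$\delta_*=P\Big(\bigcup_{\text{cuts }S}A_{S,S^c}\Big).$$

Let $\nu$ be a law on $\Omega$. Call $S,T$ *loose* under $\nu$ if $\nu_{S\cup T}\ll\nu_S\times\nu_T$. Call them *tied* if $\nu_{S\cup T}$ is singular to every product law on $\Omega_S\times\Omega_T$. Call $\nu$ *inseparable* if every pair of disjoint nonempty sets is loose or tied, and every cut is tied to its complement.

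*Lemma 1.*

(1) Let $\nu\ll P$. If $\nu(A_{S,T})=1$, then $S,T$ are loose. If $\nu(A_{S,T})=0$, they are tied.

(2) If $\nu$ is inseparable and $\nu'\ll\nu$, then $\nu'$ is inseparable.

*Proof:* Suppose a finite measure $\gamma$ has a density with respect to some product law. This density vanishes almost everywhere on the set where one of its marginal densities vanishes. Hence
$$\gamma\ll\gamma_S\times\gamma_T.\tag{1}$$
If $\nu(A_{S,T})=1$, then $\nu_{S\cup T}\ll P_S\times P_T$, and (1) gives looseness. If $\nu(A_{S,T})=0$, then $\nu_{S\cup T}$ is singular to $P_S\times P_T$. Any part $\gamma$ of it that is dominated by a product law satisfies $\gamma\ll\gamma_S\times\gamma_T\ll P_S\times P_T$, so $\gamma=0$.

For the second claim, looseness passes to $\nu'$ by (1), and singularity passes directly. ∎

### B. Problem Description of Games

Player $i$ chooses $q_i$ in a compact interval $U_i$ to minimize $J_i(q_i,\sigma(q))$, where $\sigma(q)=\frac1N\sum_j\phi_j(q_j)$. Its private data are $(U_i,J_i,\phi_i)$. Put $U=\prod_iU_i$ and
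$$g_i(q_i,y)=\partial_1J_i(q_i,y)+\tfrac1N\partial_2J_i(q_i,y)\phi_i'(q_i),\qquad F(q)=\big(g_i(q_i,\sigma(q))\big)_{i}.$$

*Assumption 3.* The functions $J_i,\phi_i$ are continuously differentiable, and each player's cost is convex in its own action. The map $F$ is $m$-strongly monotone and $L$-Lipschitz on $U$. Each $g_i(q_i,\cdot)$ is $L_1$-Lipschitz on $\mathbb R$, each $\phi_i$ is $L_2$-Lipschitz, $|\phi_i|\le\Phi$, and $\operatorname{diam}U\le R$.

The positive constants are public, and $\mathcal G$ denotes the class of games satisfying Assumption 3. Each has a unique NE $q^*$, which satisfies $q^*=\operatorname{Proj}_U[q^*-\mu F(q^*)]$ for all $\mu>0$.

Throughout, take $m\le1$, $L\ge3$, $L_1,L_2,\Phi\ge1$ and $R\ge2\sqrt N$. Then $\mathcal G$ contains the games
$$U_i=[-1,1],\quad\phi_i(q_i)=q_i,\quad J_i=\tfrac12q_i^2+q_i\sigma-\theta q_i\mathbf 1_{\{i=1\}},\qquad\theta\in[0,1].\tag{2}$$
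Solving $F(q)=0$ gives a feasible point with $\sigma^*=\theta/(2N+1)$ and
$$q_b^*=-c_N\theta\quad(b\ne1),\qquad c_N=\frac{N}{(N+1)(2N+1)}.\tag{3}$$
All lower bounds below use only this family.

### C. Differential Privacy

In round $l$, player $i$ broadcasts a message $s_i(l)$ in a standard Borel space. The message is a measurable function of its private data, its independent private coins, its observations so far and the messages it received earlier. At the end of the round it selects an action $q_i(l)\in U_i$ from what it then knows. There are no pre-shared secrets.

The eavesdropper knows the algorithm and the graph law, has unlimited computing power, and observes $\mathcal O=(s_i(l))_{i,l}$. An algorithm is *exact* if $q(l)\to q^*$ almost surely for every game in $\mathcal G$.

*Definition 2.* Two games in $\mathcal G$ are *adjacent* if they differ only in one cost function. For $0\le\epsilon<\infty$, an algorithm is *$(\epsilon,\delta)$-differentially private* if
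$$\mathbb P_J(\mathcal O\in E)\le e^\epsilon\,\mathbb P_{J'}(\mathcal O\in E)+\delta\tag{4}$$
for all adjacent games $J,J'$ and all measurable $E$. It is *fully $(\epsilon,\delta)$-private* if (4) holds for all pairs in $\mathcal G$. Probabilities are over links and coins.

*Remark 1.* The positive results give full privacy, so they also cover the restricted adjacency of [3]–[6]. The lower bounds concern Definition 2 and are not claimed for that restricted adjacency. The eavesdropper is an outsider who learns about the realized links only through $\mathcal O$. In particular, the way players learn their out-degrees must not disclose them. The same guarantee against a rival player is impossible, since by (3) its own equilibrium action reveals $\theta$.

The rules of an algorithm can be evaluated at any $x\in\Omega$, even one that no graph sequence produces. This allows the algorithm to be run under product laws.

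*Lemma 2.* Let $S$ be a cut and $1\le l\le\infty$. Let $\xi$ and $\xi'$ collect the private data, coins and first $l$ observations of $S$ and $S^c$, respectively. If $\xi$ and $\xi'$ are independent, they are conditionally independent given the broadcasts $\mathcal O^l$ of the first $l$ rounds.

*Proof:* Each message is a function of the earlier messages and of one of $\xi,\xi'$. Conditioning on such a function preserves conditional independence. Induction gives the claim for finitely many messages, and martingale convergence gives it for $l=\infty$. ∎

## III. Differentially Private Distributed NE Seeking Algorithm Design

Sections III–V treat independent links. The construction for arbitrary laws in Section VI uses the same underlying iteration.

Set
$$\mu=\frac m{L^2},\quad\lambda=\sqrt{1-\frac{m^2}{L^2}},\quad\rho=\frac{1+\lambda}2,\quad\Delta_k=\frac{(\rho-\lambda)R\rho^k}{\mu L_1\sqrt N},\quad C_0=\frac{\mu L_1L_2}{\rho-\lambda}.$$
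Fix a prime $p>2N\max\{3(1+C_0),\,1+\Phi/\Delta_0\}$. Let $q_i^0$ be the midpoint of $U_i$, let $y^{-1}=0$, and for $k\ge0$ define
$$z_i^k=\Big\lfloor\frac{\phi_i(q_i^k)}{\Delta_k}\Big\rfloor,\quad Z^k=\sum_iz_i^k,\quad y^k=\frac{\Delta_kZ^k}N,\quad q_i^{k+1}=\operatorname{Proj}_{U_i}\big[q_i^k-\mu g_i(q_i^k,y^k)\big].\tag{5}$$

Given $\epsilon>0$, put
$$t_0=\max\{0,\lceil\log_2(3/\epsilon)\rceil\},\qquad\kappa=\lceil p^2N\ln p/v\rceil .$$
Divide the iterations into consecutive batches. Batch $t\ge1$ has $k_t=t+t_0$ iterations. Put $n_t=Nk_t$, and assign to batch $t$ the next $\kappa n_t$ odd-numbered windows.

Choose a public matrix $H_t\in\mathbb F_p^{n_t\times\kappa n_t}$ such that
$$x^TH_t\text{ has at least }\kappa n_t/4\text{ nonzero entries for every }x\ne0.\tag{6}$$
Such a matrix exists. By Hoeffding's inequality and a union bound, a uniformly random matrix fails (6) with probability at most $p^{n_t}e^{-\kappa n_t/8}<1$. Index its rows by pairs $(k,j)$, with $k$ in batch $t$ and $j\in\mathcal X$. Index its columns by the assigned windows.

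**Algorithm 1** (player $i$).

**Step 1.** In each odd window $w$, broadcast a constant and record the imbalance
$$d_i(w)=\sum_{l\in w}\sum_{j\ne i}\big(a_{ij}(l)-a_{ji}(l)\big).$$
When the windows of batch $t$ have ended, compute the masks
$$\omega_i^{k,j}=\sum_w[H_t]_{(k,j),w}\,d_i(w)\bmod p.$$

**Step 2.** As soon as $q_i^k$ and the masks of iteration $k$ are available, create a packet labeled $(i,k)$ that contains
$$u_i^{k,j}=z_i^k+\omega_i^{k,j}\bmod p,\qquad j\ne i.$$
In every round of an even window, broadcast all packets created or received so far.

**Step 3.** On holding all $N$ packets of iteration $k$, take $Z^k$ to be the integer nearest to $Ny^{k-1}/\Delta_k$ that is congruent modulo $p$ to
$$z_i^k+\omega_i^{k,i}+\sum_{j\ne i}u_j^{k,i}.\tag{7}$$
Compute $y^k$ and $q_i^{k+1}$ by (5). The action $q_i(l)$ is the latest computed iterate.

*Remark 2.* Algorithm 1 is deterministic and does not use the link probabilities. The entry $j=i$ is left out of each packet so that the aggregate is hidden too. Relaying exposes the links that carry packets, which is why masks come from separate windows. Shrinking quantizers [20], modular masking [10] and linear codes for removing bias [21] are known tools. The new ingredient is the degree imbalance as the source of the masks.

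## IV. Convergence Analysis of Algorithm

*Lemma 3.* For every game in $\mathcal G$ and every $k\ge0$, iteration (5) satisfies
$$\|q^k-q^*\|\le R\rho^k,\qquad|Z^k-Ny^{k-1}/\Delta_k|<p/2 .$$

*Proof:* The map $q\mapsto q-\mu F(q)$ is $\lambda$-Lipschitz, and $|y^k-\sigma(q^k)|\le\Delta_k$. Since projection is nonexpansive,
$$\|q^{k+1}-q^*\|\le\lambda\|q^k-q^*\|+\mu L_1\sqrt N\Delta_k=\lambda\|q^k-q^*\|+(\rho-\lambda)R\rho^k .$$
The first bound follows by induction.

It implies $|\sigma(q^k)-\sigma(q^*)|\le L_2R\rho^k/\sqrt N=C_0\Delta_k$. As $\rho\ge1/2$, for $k\ge1$ we obtain
$$|y^k-y^{k-1}|\le(1+C_0)(\Delta_k+\Delta_{k-1})\le3(1+C_0)\Delta_k .$$
Also $|Z^0|\le N(1+\Phi/\Delta_0)$. The choice of $p$ gives the second bound. ∎

*Theorem 1.* Run Algorithm 1 on a game in $\mathcal G$ and any realization of the links.

(1) If every cut is entered by a link in infinitely many even windows, then $q(l)\to q^*$.

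(2) If every window has length $D$ and a strongly connected union graph, then for all $i$ and $l$,
$$|q_i(l)-q_i^*|\le R\,\rho^{\,l/(4\kappa ND)-2t_0-5}.\tag{8}$$

*Proof:* Every link contributes to one in-degree and one out-degree. Thus $\sum_id_i(w)=0$ and $\sum_i\omega_i^{k,j}=0$. Expression (7) therefore equals $Z^k$ modulo $p$, and by Lemma 3 the players reproduce (5) exactly. Under the hypothesis of the first claim, every packet reaches every player. All iterations are then executed, and convergence follows.

Under the hypothesis of the second claim, a packet that is not yet known to everyone gains a holder in each even window. Once its masks are ready, an iteration thus takes at most $N-1$ even windows.

Put $b_t=k_1+\dots+k_t$ and $b_0=0$. The masks of batch $t$ are ready after $\kappa Nb_t$ pairs of windows. Since $(N-1)k_t\le\kappa Nk_{t+1}$, induction shows that its iterations are finished after $\kappa Nb_{t+1}$ pairs.

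Let $n=l/(2\kappa ND)$ and choose $t$ with $b_t\le n<b_{t+1}$. If $t\ge1$, the number of finished iterations is at least
$$b_{t-1}=b_{t+1}-(2t+1+2t_0)>n-2t-1-2t_0 .$$
For $t=0$ the last expression is negative, so it is again a lower bound. Finally, $t^2/2\le n$ gives $2t\le2\sqrt{2n}\le n/2+4$. Lemma 3 yields (8). ∎

## V. Differential Privacy Analysis

A pure budget requires the masks to be close to uniform at every point.

*Lemma 4.* Under Assumption 2, let $\omega=(\omega_i^{k,j})_{i\ne j}$ collect the masks used in the packets of batch $t$. For every $x\in\mathbb F_p^{(N-1)n_t}$,
$$\big|p^{(N-1)n_t}\,\mathbb P(\omega=x)-1\big|\le2^{-k_t}.$$

*Proof:* Write $\chi(a)=\exp(2\pi\sqrt{-1}\,a/p)$. By Fourier inversion, the left side is at most $\sum_{c\ne0}|\mathbb E\chi(c\cdot\omega)|$.

Fix $c\ne0$, and extend it by $c_j^{k,j}=0$. With $r$ ranging over the rows of $H_t$, put $\gamma_i(w)=\sum_rc_i^r[H_t]_{r,w}$. Then
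$$c\cdot\omega=\sum_w\sum_{l\in w}\sum_{i\ne j}a_{ij}(l)\big(\gamma_i(w)-\gamma_j(w)\big).\tag{9}$$
Choose $i,j,k$ with $c_i^{k,j}\ne0$. The vector $(c_i^r-c_j^r)_r$ is nonzero at $r=(k,j)$. By (6), $\gamma_i(w)\ne\gamma_j(w)$ for at least $\kappa n_t/4$ windows. In each of them, $S=\{i':\gamma_{i'}(w)=\gamma_i(w)\}$ is a cut, and every link crossing $S$ has a nonzero coefficient in (9).

If $a$ is Bernoulli with mean $\alpha$ and $s\ne0$ in $\mathbb F_p$, then
$$|\mathbb E\chi(sa)|^2=1-4\alpha(1-\alpha)\sin^2(\pi s/p)\le\exp\big(-16\alpha(1-\alpha)/p^2\big).$$
By independence, each of these windows contributes a factor of modulus at most $e^{-8v/p^2}$. Hence
$$|\mathbb E\chi(c\cdot\omega)|\le e^{-2v\kappa n_t/p^2}\le p^{-2Nn_t}.$$
There are fewer than $p^{Nn_t}$ vectors $c$, and $p^{-Nn_t}\le2^{-k_t}$. ∎

*Theorem 2.* Under Assumption 2, Algorithm 1 is fully $(\epsilon,0)$-private on $\mathcal G$ over the infinite horizon.

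*Proof:* For a fixed game, the sequence $(z_i^k)$ is deterministic. The packet contents of batch $t$ are therefore a translate of its masks, and different batches are independent. By Lemma 4, for any two games the log-likelihood ratio of any finite number of batches is at most
$$\sum_{t\ge1}\ln\frac{1+2^{-k_t}}{1-2^{-k_t}}\le3\cdot2^{-t_0}\le\epsilon .$$
The monotone class theorem extends the resulting inequality to all events of the infinite array $u$.

The links in even windows are independent of $u$. The observation $\mathcal O$ is a function of these links and of $u$, and this function is the same for all games. Thus (4) holds with $\delta=0$. ∎

*Remark 3.* Inequality (4) is preserved under mixtures of graph laws. Theorem 2 therefore also holds when Assumption 2 is satisfied conditionally on a hidden process, such as positions or fading states.

## VI. The Optimal Privacy Level of a Network

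### A. Key Agreement from Arbitrary Observations

A *finite discussion* consists of a fixed number of public messages from finite alphabets, sent in a fixed order. Each message and each final output depends only on earlier messages, the player's fresh coins and a finite prefix of its observations. Distances between laws are in total variation.

*Lemma 5.* Let $X$ have an inseparable law $\nu$. For every integer $r\ge1$ and every $\eta>0$, there is a finite discussion with transcript $\tau$ and outputs $K_1,\dots,K_N\in\mathbb Z_r$ such that:

(1) the outputs are all equal with probability at least $1-\eta$;

(2) the law of $(K_N,\tau)$ is within $\eta$ of the product of the uniform law and the law of $\tau$.

*Proof:* Each player will hide its observation among decoys, as in [22], and secrecy will follow from a soft-covering argument [23]. Independently drawn decoys would fail, because the eavesdropper could match the true entries of tied players. We therefore build a joint decoy law that the players can sample one after another.

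*Step 1: the decoy law.* Write $[b]=\{1,\dots,b\}$. Starting from $\Pi_0=\emptyset$, define a partition $\Pi_b$ of $[b]$ as follows. Let $\mathcal J_b$ consist of the groups $G\in\Pi_{b-1}$ that are tied to $[b]\setminus G$, and let $T_b$ be their union. Obtain $\Pi_b$ by replacing these groups with the single group $T_b\cup\{b\}$.

Every other group $G\in\Pi_b$ is loose from $[b]\setminus G$, and hence from each nonempty subset of it. Splitting off these groups one at a time gives
$$\nu_{[b]}\ll\prod_{G\in\Pi_b}\nu_G.\tag{10}$$
Since every cut is tied to its complement, $T_N=[N-1]$ and $\Pi_N=\{\mathcal X\}$.

Fix a version $\nu_b(\cdot\mid x_{T_b})$ of the conditional law of $X_b$ given $X_{T_b}$. Let $Q$ be the law obtained by drawing $W_b\sim\nu_b(\cdot\mid W_{T_b})$ successively for $b=1,\dots,N$. We claim that
$$Q_{[b]}=\prod_{G\in\Pi_b}Q_G,\qquad\nu_G\ll Q_G\quad(G\in\Pi_b).\tag{11}$$
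The product formula follows inductively from the sampling rule. For the second relation, (10) and (11) at $b-1$ give
$$\nu_{T_b}\ll\prod_{G\in\mathcal J_b}\nu_G\ll\prod_{G\in\mathcal J_b}Q_G=Q_{T_b}.$$
Both laws extend to $T_b\cup\{b\}$ by the same kernel, which proves (11). In particular, $f=d\nu/dQ$ exists.

*Step 2: a discussion with infinite messages.* Let $M=rn$. Consider rows $W^t\in\Omega$, $t\in\mathbb Z_M$. Here $W^0=X$, and the other rows are independent samples from $Q$, independent of $X$. Each player $b$ draws an independent uniform position $I_b\in\mathbb Z_M$. In the order $b=1,\dots,N$, player $b$ publishes
$$\big(W_b^{\,s-I_b}\big)_{s\in\mathbb Z_M}\quad\text{and}\quad(I_b-I_j)_{j\in T_b}.\tag{12}$$

We check that player $b$ can generate this message. When its turn comes, all position differences within each $G\in\Pi_{b-1}$ are public. It can therefore assemble the rows $W_G^t$ of each group, up to an unknown cyclic shift. It examines every tuple that consists of $X_b$ and one row from each group.

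Suppose a tuple uses a row $t\ne0$ for some $G\in\mathcal J_b$. By (11), its $G$-component is independent of its other components. As $G$ is tied to $[b]\setminus G$, the law of the tuple is singular to $\nu_{[b]}$. There are finitely many such laws, so some Borel set $E_b$ with $\nu_{[b]}(E_b)=1$ is null for all of them.

Almost surely, then, some tuple lies in $E_b$, and every tuple in $E_b$ uses row $0$ for all $G\in\mathcal J_b$. Player $b$ thus learns $I_j$ for all $j\in T_b$. It draws $W_b^t\sim\nu_b(\cdot\mid W^t_{T_b})$ independently for $t\ne0$ and sends (12).

The last message contains every difference $I_N-I_j$, so all players can output $K=I_N\bmod r$. The transcript is a function of these differences and of the shifted rows $Y^s=W^{s-I_N}$. The differences are independent of $(I_N,Y)$. Given $K=k$, the array $Y$ has density
$$\frac1n\sum_{s\equiv k\ (\mathrm{mod}\ r)}f(Y^s)$$
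with respect to $Q^M$. By the $L^1$ law of large numbers, the $L^1(Q^M)$ distance of this density from $1$ tends to zero as $n\to\infty$. Fix $n$ so that the second claim of the lemma holds with error $\eta/2$.

*Step 3: truncation.* The $h$-truncation of a message (12) keeps the differences and the first $h$ rounds of each listed sequence. We choose lengths $h_N\le h_{N-1}\le\dots\le h_0$, starting with $h_N=1$.

Given $h_b$, consider the conditional law of $I_b$ and the $h_b$-truncation of player $b$'s message, given $X_b$ and the earlier full messages. This is a measurable function with values in a finite-dimensional simplex. By martingale convergence, for large $h$ it is approximated within expected distance $\eta/(4N)$ by a function of the first $h$ rounds of $X_b$ and the $h$-truncations of the earlier messages. Let $h_{b-1}\ge h_b$ be such an $h$.

In the finite discussion, player $b$ samples from this approximating law. It has the required inputs, because $h_j\ge h_{b-1}$ for $j<b$. Couple the two discussions message by message. Their positions and truncated messages coincide except with probability $\eta/4$. Both claims follow. ∎

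Lemma 5 cannot simply be repeated, because a later discussion may reveal the observations that protected an earlier key. The remedy is to conduct each later discussion once for every possible value of the earlier keys.

*Lemma 6.* Let $X$ have an inseparable law $\nu$. Given positive integers $r_1,r_2,\dots$ and $\eta>0$, there is a sequence of finite discussions, the $n$-th giving each player a key in $\mathbb Z_{r_n}$, with the following property. The joint law of all keys and the infinite transcript is within $\eta$ of a law under which all players hold the same sequence of independent uniform keys, independent of the transcript.

*Proof:* Put $\eta_n=2^{-n-1}\eta$. First consider an auxiliary process in which, after each stage, everyone is privately told player $N$'s key.

Before stage $n$, let $\bar K$ be the history of these keys and $\tau$ the transcript. Both take finitely many values. For each pair $(h,o)$ of positive probability, let $\nu^{h,o}$ be the law of $X$ given $\bar K=h$ and $\tau=o$. It is inseparable by Lemma 1. For other pairs put $\nu^{h,o}=\nu$. Let $\mathcal D^{h,o}$ be the discussion of Lemma 5 for $\nu^{h,o}$, $r_n$ and $\eta_n$.

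If $\tau=o$, the players run one copy $\mathcal D^{h,o}$ for every $h$, in a fixed order. In the copy $h=\bar K$ they use their real observations, and this copy supplies the new key. In every other copy, the speaker uses fresh coins to sample its message from the conditional law of that message given the preceding messages of the copy. This conditional law is computed for $\mathcal D^{h,o}$ run on $\nu^{h,o}$.

Given $\bar K$ and $\tau=o$, the transcripts of the copies are independent, and copy $h$ has the transcript law of $\mathcal D^{h,o}$ under $\nu^{h,o}$. Their joint law therefore does not depend on $\bar K$. Moreover, the new key is within $\eta_n$ of being uniform and independent of all of them.

Let $e_n$ be the distance between the joint law of the key history and transcript after stage $n$ and the product of the uniform law with the transcript law. The two preceding facts give $e_n\le e_{n-1}+\eta_n$, so $e_n\le\eta/2$. The same bound holds for the infinite sequences, since total variation is the supremum of its values on finite prefixes.

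In the actual process, each player uses its own key history in place of $\bar K$. The two processes coincide unless the keys disagree at some stage, which has probability at most $\sum_n\eta_n=\eta/2$. ∎

### B. Arbitrary Graph Processes

*Theorem 3.* Consider the class $\mathcal G$ and an arbitrary law of the graph sequence.

(1) Every exact $(\epsilon,\delta)$-differentially private algorithm has $\delta\ge\delta_*$.

(2) If Assumption 1 holds and the players know the law, then for every $\delta>\delta_*$ there is an exact, fully $(0,\delta)$-private algorithm.

Under the hypotheses of (2), the infimum of attainable $\delta$ is therefore $\delta_*$ for every finite $\epsilon\ge0$.

*Proof of the lower bound:* As in the converse of [16], we compare the real execution with an execution under a product law.

Use the games (2) with $\theta$ uniform on $[0,1]$. Let $\mathbb P$ be the joint law of $\theta$, $X$ and the coins. Fix a cut $S\ni1$ and a player $b\notin S$, and put
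$$\hat\theta=-c_N^{-1}\limsup_lq_b(l).$$
By exactness and (3), $\hat\theta=\theta$ almost surely under $\mathbb P$.

Let $\mathbb Q_S$ be the law obtained by replacing $P$ with $P_S\times P_{S^c}$. Let $\psi_S(\cdot\mid o)$ be the conditional law of $\hat\theta$ given $\mathcal O=o$ under $\mathbb Q_S$, and define the measurable set
$$C_S=\{(\theta,o):\psi_S(\{\theta\}\mid o)>0\}.$$
By Lemma 2, $\theta$ and $\hat\theta$ are conditionally independent given $\mathcal O$ under $\mathbb Q_S$. Consequently,
$$\mathbb Q_S\big(\hat\theta=\theta,\ (\theta,\mathcal O)\notin C_S\big)=0 .$$
The restriction of $\mathbb P$ to $\{X\in A_{S,S^c}\}$ is absolutely continuous with respect to $\mathbb Q_S$. On this event, therefore, $(\theta,\mathcal O)\in C_S$ almost surely.

Let $C=\bigcup_{S\ni1}C_S$ and $C^\theta=\{o:(\theta,o)\in C\}$. Since $A_{S,S^c}=A_{S^c,S}$,
$$\int_0^1\mathbb P_\theta(\mathcal O\in C^\theta)\,d\theta\ge\delta_* .$$
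A probability measure has at most countably many atoms, so each $o$ belongs to $C^\theta$ for at most countably many $\theta$. By Fubini's theorem, $\int_0^1\mathbb P_0(\mathcal O\in C^\theta)\,d\theta=0$. Apply (4) to the games $\theta$ and $0$ with $E=C^\theta$, and integrate over $\theta$. This gives $\delta_*\le\delta$.

*Proof of achievability:* Put $\eta=(\delta-\delta_*)/3$.

*Step 1: publishing a message.* Use $N-1$ periods of $D$ rounds. In period $j$, all players within backbone distance $j-1$ of the speaker repeat the message. Otherwise players broadcast a constant. Everyone receives the message, and the broadcasts depend only on its content and the schedule. Relaying thus reveals nothing further about the links.

*Step 2: selecting an inseparable law.* Partition $\Omega$ into finitely many cells according to membership in all the sets $A_{S,T}$. Call a cell *good* if it lies outside every $A_{S,S^c}$. The good cells have total probability $1-\delta_*$.

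By martingale convergence, some finite prefix of $X$ predicts the cell of $X$ correctly with probability at least $1-\eta$. The players publish this prefix. For each of its values $w$, let $E_w$ be the event that the prefix is $w$ and the prediction is correct.

Call $w$ *usable* if its predicted cell is good and $P(E_w)>0$. In that case $P(\cdot\mid E_w)$ is inseparable by Lemma 1, and the players run the discussions of Lemma 6 for this law. Each stage waits a prescribed number of rounds, enough for all the prefixes it might need. The schedule thus depends only on $w$. If $w$ is not usable, the players run (5) without masks. We have
$$P\Big(\bigcup_{w\text{ usable}}E_w\Big)\ge1-\delta_*-\eta.\tag{13}$$

*Step 3: using the keys.* Take $r_n=p^{Nn+n}$, and view player $i$'s key from stage $n$ as a pair $(K_i',K_i'')\in\mathbb F_p^{Nn}\times\mathbb F_p^n$. Player 1 publishes a fresh uniform matrix $\Gamma\in\mathbb F_p^{n\times Nn}$, and every player publishes $\Gamma K_i'+K_i''$. If these values are all equal, player $i$ uses $K_i'$ as its pad for this stage. Otherwise everyone uses the zero pad.

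The players then run $n$ iterations of (5) from $q^0$. Each residue $z_i^k\bmod p$ is published with its own entry of the pad added. Each player subtracts its pad and recovers $Z^k$ as in Algorithm 1. Its action is the final iterate of the latest completed stage.

*Step 4: exactness.* If the $K_i'$ are not all equal, the check passes with probability at most $p^{-n}$, whatever the law of the keys. By the Borel–Cantelli lemma, almost surely the players use a common pad in all but finitely many stages. Each such stage $n$ has error at most $R\rho^n$ by Lemma 3. Hence $q(l)\to q^*$ almost surely, including when the cell was predicted incorrectly.

*Step 5: privacy.* Condition on $E_w$ for a usable $w$. Under the ideal law of Lemma 6, every check passes. The check values are uniform and independent of the pads, because each is masked by $K''$. The padded residues are then independent and uniform, so the law of $\mathcal O$ does not depend on the game.

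The actual conditional laws of $\mathcal O$ for any two games are therefore within $2\eta$. By (13), the unconditional laws are within $\delta_*+3\eta=\delta$. ∎

*Remark 4.* The achievability part of Theorem 3 is an existence result and gives no bound on time or computation. It also does not assert that $\delta=\delta_*$ is attained. For independent links, the next theorem gives an explicit algorithm with $\delta=0$.

### C. Independent Links

*Theorem 4.* Suppose that all $a_{ij}(l)$ are independent and that, almost surely, every cut is entered by links in infinitely many rounds.

(1) If $V_S(\infty)=\infty$ for every cut, then for every $\epsilon>0$, Algorithm 1 with suitable windows is exact and fully $(\epsilon,0)$-private on $\mathcal G$.

(2) If $V_S(\infty)<\infty$ for some cut, then no exact algorithm on $\mathcal G$ is $(\epsilon,\delta)$-differentially private with $\epsilon<\infty$ and $\delta<1$.

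*Proof:* By the Borel–Cantelli lemma, the probabilities of the links entering any cut have infinite sum. In the first case, choose finite windows in which, for every cut, both this sum and the variance are at least $1$. Assumption 2 then holds with $v=1$. Each window contains a link entering a given cut with probability at least $1-e^{-1}$, independently of the other windows. Theorems 1 and 2 now apply.

In the second case, use $\min\{\alpha,1-\alpha\}\le2\alpha(1-\alpha)$. Almost surely, all but finitely many links crossing $S$ take their more likely value. The configuration of crossing links thus takes countably many values almost surely. Given this configuration, $X_S$ and $X_{S^c}$ are independent.

Hence $P$ is a countable mixture of product laws whose factors are dominated by $P_S$ and $P_{S^c}$. It follows that $P\ll P_S\times P_{S^c}$ and $\delta_*=1$. The lower bound of Theorem 3 completes the proof. ∎

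*Remark 5.* The infinite flow condition for consensus [24] requires infinite total weight across every cut. Theorem 4 shows that the corresponding condition for private exact computation of the NE is infinite total variance.

*Theorem 5.* Suppose that all $a_{ij}(l)$ are independent. For every $(\epsilon,0)$-differentially private algorithm, every cut $S$ and every $l$, the games (2) satisfy
$$\sup_\theta\max_i\mathbb E_\theta|q_i(l)-q_i^*|\ge\frac{c_N}8\,e^{-\epsilon-8V_S(l)}.$$

*Proof:* Replacing $S$ by its complement if necessary, assume $1\in S$, and fix $b\notin S$. Let $\theta$ be uniform on $[0,1]$. Put $\hat\theta=-q_b(l)/c_N$ and $\zeta=\mathbb E|\hat\theta-\theta|$.

Let $B$ be the event that all links crossing $S$ up to round $l$ take their more likely value, with ties broken in a fixed way. Since $-\ln(1-x)\le4x(1-x)$ on $[0,1/2]$, its probability $\beta$ is at least $e^{-4V_S(l)}$.

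Given $B$, Lemma 2 shows that $\theta$ and $\hat\theta$ are conditionally independent given $\mathcal O^l$. Let the eavesdropper draw $\tilde\theta$ from the conditional law of $\hat\theta$ given $B$ and the observed $\mathcal O^l$, whether or not $B$ occurred. Given $B$, the pairs $(\theta,\tilde\theta)$ and $(\theta,\hat\theta)$ have the same law. Markov's inequality, followed by (4), gives
$$\frac\beta2\le\mathbb P\Big(|\tilde\theta-\theta|\le\frac{2\zeta}\beta\Big)\le e^\epsilon\int_0^1\mathbb P_0\Big(|\tilde\theta-x|\le\frac{2\zeta}\beta\Big)dx\le\frac{4e^\epsilon\zeta}\beta .$$
Thus $\zeta\ge e^{-\epsilon}\beta^2/8$, and (3) gives the claim. ∎

*Remark 6.* The right side of (8) is a constant multiple of $e^{-c\,vl/D}$, where $c\ge\ln(1/\rho)/(8p^2N^2\ln p)$. If some cut has variance at most $2v$ in every window, Theorem 5 gives a lower bound that is a constant multiple of $e^{-16vl/D}$. For fixed $N$ and game constants, the optimal exponent therefore has order $v/D$ for every $\epsilon>0$. Optimality in $N$ is not claimed.

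## VII. Examples

**Known graph sequences.** If the sequence is deterministic, as in the periodic simulation of [5], then $P$ is a point mass and $\delta_*=1$. No choice of noise, weakening factor or momentum makes an exact algorithm satisfy Definition 2 with $\delta<1$.

**Random switching.** Let the digraphs be i.i.d., or let them form a stationary irreducible aperiodic Markov chain. Both $P$ and $P_S\times P_{S^c}$ are then mixing and hence ergodic, so they are equal or mutually singular. Thus $\delta_*=1$ if the observation processes on the two sides of some cut are independent, and $\delta_*=0$ otherwise.

**A ring with unreliable reverse links.** Take a permanent directed ring on $N\ge3$ players, and let each reverse link appear independently in each round. If the unknown probabilities lie in $[\gamma,1-\gamma]$ for a known $\gamma>0$, Theorems 1 and 2 apply with $D=1$ and $v=2\gamma(1-\gamma)$. If instead the probabilities are $(l+1)^{-a}$ with $a>0$, Theorem 4 shows that exact convergence with a finite pure budget is possible precisely when $a\le1$.

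**Intermediate privacy levels.** Let $N=2$, with both links present in even rounds. In odd rounds only the link from 1 to 2 may appear. With probability $s$ it is absent in all odd rounds, and otherwise it follows independent fair coins. Both players observe this link sequence. The ratio defining $A_{\{1\},\{2\}}$ is then the reciprocal of the probability of the observed prefix, and it is bounded only on an atom. Hence $\delta_*=s$, and every value in $[0,1]$ occurs.

**No out-degree information.** The proof of Theorem 3 applies to any finite-valued local observation that includes the in-neighbor set. If links are independent and players observe only their in-neighbors, then the $X_i$ are independent and $\delta_*=1$. The out-degree information used by push-sum therefore cannot be dropped from Theorem 4.

## VIII. Conclusion

For strongly monotone Lipschitz aggregative games and an outside eavesdropper who does not see the links, the privacy of exact NE seeking is limited by the splitting probability of the network. This limit is sharp for every known graph law with a recurring backbone. For independent, recurrently connected links, infinite variance across every cut is necessary and sufficient for a finite pure budget, and degree imbalance supplies the required masks. It remains open whether $\delta_*=0$ always permits a pure budget under the backbone assumption, and what the limit is for dependent links without a backbone.
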